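# How many iterated conditionals are needed to characterize probabilistic entailment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilio, Pfeifer and Sanfilippo gave two characterizations of p-entailment by conditions of the form $(E|H)|X=1$. For $n$ premises, the first uses $2^n-1$ antecedents $X$, each a single conditional event. The second uses one antecedent, the conjunction of the premises. We determine how far they can be improved. Let each antecedent be a Boolean compound of at most $k\le n$ conditional events, chosen without knowledge of the conclusion. We show that
$$\left\lceil \frac{2^n-1}{2^k-1}\right\rceil$$
conditions suffice for every p-consistent family. For logically independent premises this many are necessary, however the answers are combined. We then let each antecedent depend on the answers to the earlier conditions, and allow auxiliary events. The worst-case number of conditions becomes $\Theta(n\log(n/k))$ for $1\le k<n$. For $k\le n/4$ it is $n\log_2(n/k)+O(n\log\log(n/k))$.

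## 1 Introduction

Probabilistic theories of reasoning measure belief in *if $H$, then $E$* by the conditional probability $P(E|H)$. The associated consequence relation is the p-entailment of Adams (1975). In the setting of coherence, it says that the conclusion must receive probability 1 whenever all the premises do.

There are two well known ways of combining conditional premises. The *quasi conjunction* is again a three-valued conditional event (Adams, 1975; Dubois & Prade, 1994). The *conjunction* of Gilio and Sanfilippo (2019) is a random quantity which, for $n$ premises, may take $2^n+1$ values.

Gilio, Pfeifer and Sanfilippo (2018) obtained an analogue of the deduction theorem from each operation. Let $\mathcal F$ be a p-consistent pair of conditional events, and let $H\not\subseteq E$. Their Theorems 5 and 8 show that each of the following is equivalent to the p-entailment of $E|H$ from $\mathcal F$:

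- $(E|H)|QC(\mathcal S)=1$ for some nonempty $\mathcal S\subseteq\mathcal F$, where $QC$ is the quasi conjunction;
- $(E|H)|\mathcal C(\mathcal F)=1$, where $\mathcal C$ is the conjunction.

The first equivalence extends to $n$ premises by the results of Gilio and Sanfilippo (2013). The second was extended by Gilio and Sanfilippo (2021). Further deduction theorems are given by Gilio, Over, Pfeifer and Sanfilippo (2024).

So one characterization uses many simple antecedents and the other a single complex one. Could better chosen antecedents be both few and simple? For unconditional premises they can, since the conjunction of $n$ events is one event. For conditional premises, McGee (1981) showed that no finite-valued matrix characterizes Adams's logic. That result does not bound the number of iterated conditionals, and we know of no earlier lower bound on this number.

We allow as an antecedent any Boolean compound of at most $k$ conditional events. These need not be premises, or even consequences of the premises. Let $N(n,k)$ be the worst-case number of conditions needed when the antecedents are fixed in advance. We prove that
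$$N(n,k)=\left\lceil \frac{2^n-1}{2^k-1}\right\rceil\qquad(1\le k\le n).$$
The two known characterizations are the endpoints $k=1$ and $k=n$, and both are optimal.

Let $D(n,k)$ be the corresponding number when the conditions are examined one after another, each chosen in the light of the earlier answers. Here antecedents may contain auxiliary events. We determine the order of $D(n,k)$ for all $k<n$, and its leading term when $n/k\to\infty$. In particular $D(n,1)\sim n\log_2 n$, and antecedents with $n^{o(1)}$ conditional events do not reduce this even by a constant factor.

Section 2 recalls the notions we use and defines $N$ and $D$. Section 3 computes $N$. Section 4 constructs sequential procedures, and Section 5 proves the matching lower bound.

## 2 Preliminaries

Logarithms are to base 2 unless indicated, and $[n]=\{1,\dots,n\}$. All events belong to finite Boolean algebras. An atom *verifies* $E|H$ if it implies $EH$, and *falsifies* it if it implies $\bar EH$. Otherwise $E|H$ is *void* at that atom.

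Throughout, $\mathcal F=\{c_1,\dots,c_n\}$, with $c_i=E_i|H_i$, is a family of premises, and $c=E|H$ is a conclusion. The family is *p-consistent* if the assessment $(1,\dots,1)$ on it is coherent. It then *p-entails* $c$ if the only coherent extension is $P(c)=1$. We call $\mathcal F$ *logically independent* if all $3^n$ combinations of true, false and void are possible. Such a family is p-consistent.

For $S\subseteq[n]$ put
$$H_S=\bigvee_{i\in S}H_i,\qquad \Phi(S)=\bigvee_{i\in S}\bar E_iH_i,\qquad T(S)=H_S\wedge\overline{\Phi(S)}.$$
For $S\ne\emptyset$, the quasi conjunction $Q(S)$ is the conditional event which is true on $T(S)$ and false on $\Phi(S)$. We set $Q(\emptyset)=\Omega|\Omega$.

The conjunction $\mathcal C(\mathcal G)$ of a family $\mathcal G$ equals 0 at an atom that falsifies some member, and 1 at an atom that verifies all members. At any other atom it equals the prevision of the conjunction of the members that are void there. Its prevision satisfies the Fréchet–Hoeffding bounds (Gilio & Sanfilippo, 2019).

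A *compound of size $k$* is a Boolean combination of at most $k$ conditional events. As a random quantity, it is the sum of the conjunctions in its full disjunctive normal form. Compounds take values in $[0,1]$ and satisfy $X=(X\wedge c)+(X\wedge\bar c)$, where $\bar c=\bar E|H$ (Gilio & Sanfilippo, 2020; Flaminio, Gilio, Godo & Sanfilippo, 2022).

We use the usual formula for the iterated conditional, for every compound antecedent:
$$c|X=(X\wedge c)+\mu(1-X),\qquad \mu=\mathbb P(c|X).$$
The statement $c|X=1$ means that this quantity is the constant 1 under every coherent assessment for which $X$ is not the constant 0.

**Theorem 1** (Gilio & Sanfilippo, 2013, Theorem 6; 2021, Theorem 7). *For a p-consistent family $\mathcal F$ the following are equivalent:*

1. *$\mathcal F$ p-entails $c$;*
2. *$\bar EH=\emptyset$, or there is a nonempty $S\subseteq[n]$ with $T(S)\subseteq EH$ and $\bar EH\subseteq\Phi(S)$;*
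3. *$c|\mathcal C(\mathcal F)=1$.*

We shall work with the familiar sequence semantics (van Fraassen, 1976; Flaminio, Godo & Hosni, 2020). A *listing* is a finite sequence of atoms in which every atom occurs at least once. It *satisfies* $E|H$ if its first atom in $H$ implies $E$, and otherwise it *violates* $E|H$. Satisfaction extends to compounds by the Boolean rules. Appending atoms to a listing changes no truth value. We write $X\models c$ if every listing that satisfies $X$ satisfies $c$.

**Lemma 1.** *Let $X$ be a compound satisfied by some listing. Then $c|X=1$ if and only if $X\models c$.*

*Proof.* $(\Rightarrow)$ Suppose that a listing satisfies $X$ and violates $c$. Give probability 1 to the conditional events that it satisfies, and 0 to the others. This is a conditional probability, so it is coherent. By the Fréchet–Hoeffding bounds, a conjunction has prevision 1 if the listing satisfies it, and 0 otherwise. Hence $\mathbb P(X)=1$ and $\mathbb P(X\wedge c)=0$, and linearity gives $\mu=0$.

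$(\Leftarrow)$ We first show, by induction on $|\mathcal G|$, that if $\mathcal C(\mathcal G)$ takes a positive value, then some listing satisfies $\mathcal G$. Where all members are void, the value is the prevision, which is a convex combination of the other values. So the value is positive at an atom $\omega$ that verifies some member and falsifies none. The members void at $\omega$, if there are any, have a conjunction with positive prevision. By induction some listing satisfies them, and we put $\omega$ in front of it.

Consequently $X\models c$ implies $X\wedge\bar c=0$, so that $c|X-\mu=(1-\mu)X$. If $\mu\ne1$, this gain has one strict sign in all the cases where $X>0$, and in the other cases the bet is called off. Coherence therefore forces $\mu=1$, and $c|X=1$. ∎

The conjunction of a p-consistent family can have prevision 1, so the family is satisfied by some listing. Thus $\mathcal F$ p-entails $c$ exactly when $\mathcal C(\mathcal F)\models c$, which we abbreviate to $\mathcal F\models c$. We also have, for nonempty sets $S_1,\dots,S_r$,
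$$\mathcal F\models Q(S_1),\qquad Q(S_1)\wedge\dots\wedge Q(S_r)\models Q(S_1\cup\dots\cup S_r). \tag{1}$$
Both follow by looking at the first atom at which the right-hand side is not void.

**Definition 1.** Let the conclusions range over the conditional events of a finite algebra $\mathcal A$ containing all $E_i,H_i$. A *$k$-test* is a question "is $c|X=1$?", where $X$ is a fixed compound of size $k$. The events in $X$ may come from any finite algebra containing $\mathcal A$.

- A set of tests *characterizes* $\mathcal F$ if, for every conclusion $c$, the answers determine whether $\mathcal F\models c$.
- A *$k$-procedure* for $\mathcal F$ is a binary decision tree of $k$-tests that decides, for every conclusion $c$, whether $\mathcal F\models c$.

$N(n,k)$ is the least number of $k$-tests that suffices for every p-consistent family of $n$ premises. $D(n,k)$ is the least depth of $k$-procedures that suffices for every such family.

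By Lemma 1, a test asks whether $X\models c$. If one of our constructions produces an $X$ that no listing satisfies, the answer to this question is known and the test is omitted.

## 3 Characterizations with fixed antecedents

In this section we compute $N(n,k)$. The lower bound is a fooling-set argument of the kind used for automata (Birget, 1992).

**Theorem 2.** *Let $\mathcal F$ be a logically independent family of $n$ premises. If tests with antecedents of sizes $k_1,\dots,k_t$ characterize $\mathcal F$, then*
$$\sum_{j=1}^t(2^{k_j}-1)\ \ge\ 2^n-1 .$$

*Proof.* For $S\subseteq[n]$, let $w_S$ be the constituent on which the premises in $S$ are true and all the others are false. For $S\neq\emptyset$, obtain $Q'(S)$ from $Q(S)$ by changing its value on $w_S$ from true to false.

We have $\mathcal F\models Q(S)$, but $\mathcal F\not\models Q'(S)$. To see the latter, start a listing with an atom at which the premises in $S$ are void and the others are true, and continue with an atom of $w_S$. This listing satisfies $\mathcal F$ and violates $Q'(S)$.

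Some test must therefore distinguish $Q(S)$ from $Q'(S)$. Since $Q'(S)\models Q(S)$, its antecedent $X$ satisfies
$$X\models Q(S),\qquad X\not\models Q'(S).$$
In this case we say that $X$ *serves* $S$. It suffices to show that a compound $X$ of $g_1,\dots,g_k$ serves at most $2^k-1$ sets.

For each served $S$, take a listing that satisfies $X$ and violates $Q'(S)$. Write it as $u_Sy_S$, where $u_S$ is its longest initial part outside $H_S$. By appending atoms we may assume that $y_S$ is itself a listing. As $u_Sy_S$ satisfies $Q(S)$, the first atom of $y_S$ lies in $w_S$. Also let $y_\emptyset$ be any listing that starts in $w_\emptyset$.

For $S$ served or empty, let $\pi(S)\in\{0,1\}^k$ record the truth values of $g_1,\dots,g_k$ in $y_S$. We claim that $\pi$ is injective.

Suppose that $\pi(S)=\pi(S')$ with $S\ne S'$. By symmetry assume $S\not\subseteq S'$, so that $S$ is nonempty and served. Each $g_j$ is either decided within $u_S$, or takes its truth value from the rest of the listing. Hence $u_Sy_{S'}$ gives the $g_j$ the same truth values as $u_Sy_S$, and so it satisfies $X$. Its first atom in $H_S$ lies in $w_{S'}$, and this atom falsifies the premises in $S\setminus S'$. The listing therefore violates $Q(S)$, contrary to $X\models Q(S)$.

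So the served sets and the empty set together number at most $2^k$. ∎

The next result attains the bound with conjunctions of quasi conjunctions.

**Theorem 3.** *For $1\le k\le n$,*
$$N(n,k)=\left\lceil\frac{2^n-1}{2^k-1}\right\rceil .$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, partition $[n]$ into blocks $I_1,\dots,I_m$, where $|I_1|=r\in\{1,\dots,k\}$ and the other blocks have $k$ elements. For $j\le m$ and $B\subseteq I_1\cup\dots\cup I_{j-1}$, put
$$X_{j,B}=\bigwedge_{i\in I_j}Q(B\cup\{i\}).$$
We show that a p-consistent $\mathcal F$ p-entails $c$ if and only if $X_{j,B}\models c$ for some $j$ and $B$.

$(\Leftarrow)$ By (1), every listing that satisfies $\mathcal F$ satisfies $X_{j,B}$.

$(\Rightarrow)$ The case $\bar EH=\emptyset$ is trivial. Otherwise Theorem 1 gives a nonempty $S$ with $Q(S)\models c$. Let $I_j$ be the last block that meets $S$, and let $B=S\setminus I_j$. Then $S$ is the union of the sets $B\cup\{i\}$ with $i\in S\cap I_j$. By (1), $X_{j,B}\models Q(S)$, and hence $X_{j,B}\models c$.

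The number of antecedents is
$$1+\sum_{j=2}^m2^{r+(j-2)k}=1+\frac{2^n-2^r}{2^k-1}=\left\lceil\frac{2^n-1}{2^k-1}\right\rceil,$$
because $0<2^r-1\le2^k-1$. ∎

The same number occurs in covering a binary projective space by subspaces (Beutelspacher, 1979).

**Example 1.** For two logically independent premises, the three antecedents $c_1$, $c_2$, $QC(c_1,c_2)$ of Gilio et al. (2018, Theorem 5) cannot be replaced by any two conditional events. For three premises, the antecedents
$$c_1,\qquad c_2\wedge c_3,\qquad QC(c_1,c_2)\wedge QC(c_1,c_3)$$
characterize p-entailment, and under logical independence no two compounds of size 2 do. In general $N(n,n-1)=3$ for all $n\ge2$.

## 4 Sequential characterizations

In this section we let each test depend on the earlier answers. We build on a known method: discard premises until the greatest useful quasi conjunction remains (Goldszmidt & Pearl, 1991; Gilio & Sanfilippo, 2013). The saving comes from identifying a block of discardable premises without identifying the order in which they are discarded.

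**Proposition 1.** *Let $\mathcal F$ be a p-consistent family of $n$ premises.*

(a) *It has a 1-procedure of depth at most $n\lceil\log(n+1)\rceil+1$.*

(b) *Let $1\le b\le m\le n$ and $L=\lceil\log\sum_{j=0}^b\binom mj\rceil$. Then it has an $(n-m+b+2L)$-procedure of depth at most $\lceil m/b\rceil L+1$.*

*Proof.* Put $J=[m]$ and $I=[n]\setminus J$, taking $m=n$ and $b=1$ in case (a). The procedure maintains a set $S\subseteq J$, initially $J$. Its verdict is the answer to a final test, with antecedent
$$Q(S)\wedge\bigwedge_{i\in I}Q(S\cup\{i\}). \tag{2}$$
By (1), the verdict is correct, whatever $S$ is, if $\mathcal F\not\models c$. It is also correct if $\bar EH=\emptyset$. So we analyze the procedure assuming that $\mathcal F\models c$ and $\bar EH\ne\emptyset$.

Since $T(S'\cup S'')\subseteq T(S')\vee T(S'')$, there is a greatest set $S^*$ with $T(S^*)\subseteq EH$. By Theorem 1, $\bar EH\subseteq\Phi(S^*)$, so $S^*\neq\emptyset$ and $Q(S^*)\models c$. By (1), the final test is answered affirmatively if $S=S^*\cap J$. We shall also use the following fact.

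> $(*)$ If $S'\supsetneq S^*$, then some atom of $T(S')$ lies outside $EH$ and verifies a premise $c_i$ with $i\in S'\setminus S^*$.

Indeed, by maximality some atom of $T(S')$ lies outside $EH$. It cannot verify a premise in $S^*$, for then it would lie in $T(S^*)$.

Suppose that $S^*\cap J\subseteq S$. Among the nonempty subsets of $S$ with at most $b$ elements, we shall define the *removable* ones so that three properties hold.

- **(R1)** Removable sets are disjoint from $S^*$.
- **(R2)** If $d=\min\{b,|S\setminus S^*|\}\ge1$, some removable set has $d$ elements.
- **(R3)** For any collection $\mathcal D$ of such subsets, one test of the stated size tells whether $\mathcal D$ contains a removable set.

Order these subsets by decreasing size, and put $\emptyset$ last. Binary search finds the first removable set, or $\emptyset$ if there is none, with $L$ tests. We delete this set from $S$ and repeat. After $\lceil m/b\rceil$ searches we have $S=S^*\cap J$, which gives the stated depths. It remains to define removability.

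*Case (a).* Call $\{i\}$ removable if $E_iH_i\wedge\overline{\Phi(S)}\not\subseteq EH$. For $i\in S^*$ this event implies $T(S^*)$, which gives (R1). Property (R2) is $(*)$. For (R3), let $A$ be the disjunction of these events over $\mathcal D$. Since $\bar EH\ne\emptyset$, we have $A|\Omega\models c$ exactly when $A\subseteq EH$.

*Case (b).* Say that a sequence $u$ of atoms of $\mathcal A$ *clears* $B\subseteq S$ if:

1. for each $i\in B$, some atom of $u$ verifies $c_i$, and neither it nor an earlier atom falsifies $c_i$ or a premise in $S\setminus B$;
2. for each $i\in I$, the first atom of $u$ in $H_i$, if there is one, verifies $c_i$.

Call $B$ removable if some listing that violates $c$ has an initial part that clears $B$.

For (R1), suppose that $u$ clears $B$ and that $B\cap S^*\ne\emptyset$. By condition 1, $u$ has a first atom $\omega$ in $H_{S^*}$, and $\omega$ falsifies no premise in $S\setminus B$. All premises in $S^*$ are void before $\omega$. So, by conditions 1 and 2, $\omega$ falsifies no premise in $S^*\cap(B\cup I)$ either. Since $S^*\subseteq S\cup I$, we obtain $\omega\subseteq T(S^*)$. Every listing that extends $u$ then satisfies $Q(S^*)$, and hence $c$.

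For (R2), start from $S'=S\cup I$ and apply $(*)$ repeatedly. Each time, record the atom and delete the index $i$ from $S'$. Stop when $d$ indices of $S$ have been deleted, and let $B$ be the set of these indices. Each recorded atom verifies the premise being deleted and falsifies no premise still in $S'$. Hence the recorded sequence clears $B$. None of its atoms lies in $EH$, so continuing it with an atom of $\bar EH$ gives a listing that violates $c$.

For (R3), adjoin auxiliary events $Z,A_1,\dots,A_L$, logically independent of each other and of $\mathcal A$. Fix a surjection $\{0,1\}^L\to\mathcal D$. Through the truth values of $A_1,\dots,A_L$, it gives every atom a *label* $B\in\mathcal D$. Enumerate each $B\in\mathcal D$ as $B(1),\dots,B(b)$, with repetitions if necessary.

For $j\le b$ define a conditional event $g_j$ as follows. It is false on $Z$. At an atom of $\bar Z$ with label $B$, it is

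- false, if the atom falsifies $c_{B(j)}$ or a premise in $S\setminus B$;
- true, if this does not happen and the atom verifies $c_{B(j)}$;
- void otherwise.

Consider the following compound, which has size $b+(n-m)+2L$:
$$X=\bigwedge_{j=1}^b g_j\ \wedge\ \bigwedge_{i\in I}\big[(Z\vee E_i)|(Z\vee H_i)\big]\ \wedge\ \bigwedge_{p=1}^L\Big[\big(Z|(Z\vee A_p)\big)\vee\big(Z|(Z\vee\bar A_p)\big)\Big].$$
Given a listing, let $u$ be its part before the first atom of $Z$. The first group of conjuncts requires $u$ to be nonempty. The last group says that each $A_p$ is constant along $u$, so that all atoms of $u$ have one label $B$. The first two groups then say exactly that $u$, with the auxiliary events ignored, clears $B$. Hence, if $X\not\models c$, then $\mathcal D$ contains a removable set.

Conversely, let a listing $uv$ of the atoms of $\mathcal A$ violate $c$, where $u$ clears $B\in\mathcal D$. Refine the atoms of $u$ by $\bar Z$ and by one fixed truth assignment to $A_1,\dots,A_L$ with label $B$. Refine the atoms of $v$ to atoms of $Z$, and append a listing that starts in $Z$. The result satisfies $X$ and violates $c$. This proves (R3). ∎

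**Corollary 1.** *If $k\le n/2$ and $\lambda=\log(n/k)$, then*
$$D(n,k)\le n(\lambda+\log\lambda+9)+1.$$
*If $n/2<k<n$, then $D(n,k)=O(n-k)$.*

*Proof.* Put
$$m=\min\{n,2(n-k)\},\qquad k'=k-n+m,\qquad \lambda'=\log(m/k'),\qquad b=\lfloor k'/(21\lambda')\rfloor .$$
In the first case $(m,k',\lambda')=(n,k,\lambda)$. In the second, $m=2(n-k)$, $k'=n-k$ and $\lambda'=1$.

Suppose that $b\ge1$. Then $b\ge k'/(42\lambda')$. From $\sum_{j\le b}\binom mj\le(em/b)^b$ we get
$$L\le b(\lambda'+\log\lambda'+8)\le10\lambda'b .$$
Hence $b+2L\le k'$, and Proposition 1(b) gives a $k$-procedure. Its depth is at most $m(\lambda'+\log\lambda'+9)+1$.

Suppose that $b=0$. In the first case $k<21\lambda$, and Proposition 1(a) gives depth at most $n(\lambda+\log\lambda+6)+1$. In the second case $n-k\le20$, and Theorem 3 gives $D(n,k)\le N(n,k)\le2^{n-k+1}\le2^{21}$. ∎

## 5 A lower bound for sequential characterizations

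In this section $\mathcal F$ is logically independent. We construct conclusions on which a given procedure must perform many tests.

For disjoint $P,B\subseteq[n]$ with $B\neq\emptyset$, let $a(P,B)$ be the constituent on which the premises in $P$ are false, those in $B$ are true, and the others are void. We call these constituents *rules*. Given a set $W$ of rules, call $Y\subseteq[n]$ *$W$-closed* if $P\subseteq Y$ implies $B\subseteq Y$ for all $a(P,B)\in W$.

Let $z$ be the constituent on which all premises are false. Let $c_W$ be the conditional event which is false on $z$, void on the rules in $W$, and true elsewhere.

For nonempty $S$ we have $z\subseteq\Phi(S)$. Also, $T(S)$ is the disjunction of the rules $a(P,B)$ with $P\cap S=\emptyset$ and $B\cap S\ne\emptyset$. So $T(S)$ contains no rule of $W$ exactly when $[n]\setminus S$ is $W$-closed. By Theorem 1,
$$\mathcal F\models c_W\iff\text{some proper subset of $[n]$ is $W$-closed.} \tag{3}$$

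Let $X$ be a compound of $g_1,\dots,g_k$. Each atom has a *pattern*, its vector of values (true, false or void) on $g_1,\dots,g_k$. The *cell* of a pattern is the set of rules that contain an atom with that pattern. Thus $X$ has at most $3^k$ cells, which may overlap.

**Lemma 2.** *If $W$ and $W'$ meet the same cells of $X$, then $X\models c_W$ if and only if $X\models c_{W'}$.*

*Proof.* A listing violates $c_W$ exactly when all its atoms before the first atom of $z$ lie in rules of $W$. Given such a listing, append a complete listing to it. Then replace each of those initial atoms by an atom with the same pattern in a rule of $W'$. The truth value of $X$ is unchanged, and the new listing violates $c_{W'}$. The converse is symmetric. ∎

The next proof is an adversary argument. Its use of a subfamily that maximizes a potential is related to the density-restoring arguments of query complexity (e.g., Göös, Pitassi & Watson, 2017).

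**Theorem 4.** *There is an absolute constant $C$ with the following property. If $\mathcal F$ is a logically independent family of $n$ premises and $\lambda=\log(n/k)\ge2$, then every $k$-procedure for $\mathcal F$ has depth at least $n(\lambda-C\log\lambda)$.*

*Proof.* By enlarging $C$, we may assume that $\lambda$ exceeds any given absolute constant. Put
$$\ell=\lceil\lambda\rceil,\quad t=k\ell^2,\quad b=k\ell^3,\quad s=t+2k+1,\quad h=\lfloor\log_{4/3}(t3^k)\rfloor+1 .$$
Then $s\le2t<b<n/\ell$ and $h=O(k\log\ell)$.

Extend the tree indefinitely below its leaves by arbitrary tests. We say that $W$ *reaches* a node if the answers for $c_W$ lead to it. It suffices to find a sufficiently deep node that is reached by two sets on which (3) gives opposite verdicts.

*The invariants.* For $P\subseteq[n]$, let $\operatorname{Cone}(P)$ be the set of rules $a(P',B')$ with $P'\supseteq P$. We maintain a node $\nu$, disjoint sets $P,R\subseteq[n]$, and a set $K$ of rules. Initially $\nu$ is the root and the three sets are empty. The following will always hold.

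- **(I1)** Every $K$-closed set contains $P$. Every $a(P',B')\in K$ has $B'\subseteq P$ or $P'\cap R\neq\emptyset$.

In particular, $P$ is $K$-closed. The construction proceeds in stages, and between stages the following holds.

- **(I2)** Every $W$ with $K\subseteq W\subseteq K\cup\operatorname{Cone}(P)$ reaches $\nu$.

During a stage we also keep a nonempty family $\mathcal B$ of $b$-element subsets of $[n]\setminus(P\cup R)$. Write $\Gamma(\mathcal B)=\bigcup_{B\in\mathcal B}\operatorname{Cone}(P\cup B)$. In place of (I2) we then require:

- **(I3)** For each $B\in\mathcal B$, every $W$ with
$$K\cup\{a(P,B)\}\ \subseteq\ W\ \subseteq\ K\cup\{a(P,B)\}\cup\Gamma(\mathcal B)$$
reaches $\nu$.

Condition (I3) is preserved when $\mathcal B$ shrinks. We measure $\mathcal B$ by the potential
$$\Psi(\mathcal B)=\log|\mathcal B|-s\log\frac{|\bigcup\mathcal B|}{b}.$$
We have $\Psi(\mathcal B)\le\log|\mathcal B|$. Keeping at least a fraction $2^{-x}$ of the members lowers $\Psi$ by at most $x$.

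*Claim.* Suppose that (I1) and (I3) hold and that $\Psi(\mathcal B)\ge5b$. Then we can move $\nu$ down $t$ levels, enlarge $K$, add at most $h$ elements to $R$, and shrink $\mathcal B$, so that (I1) and (I3) still hold and $\Psi$ falls by at most $t+h+1$.

We prove the claim in five steps.

*Step 1.* Choose a nonempty $\mathcal B_0\subseteq\mathcal B$ that maximizes $\Psi$, and let $U=\bigcup\mathcal B_0$. By maximality,
$$\mathcal B'\subseteq\mathcal B_0\ \text{ and }\ |\mathcal B'|\ge2^{-s}|\mathcal B_0|\quad\Longrightarrow\quad\Big|\bigcup\mathcal B'\Big|\ge|U|/2. \tag{4}$$
Moreover $2^{5b}\le|\mathcal B_0|\le(e|U|/b)^b$, so $|U|\ge8b$.

*Step 2.* The tests in the first $t$ levels of the subtree at $\nu$ have fewer than $2^t3^k\le2^{s-1}$ cells in total. Say that $B$ *touches* a cell if $\operatorname{Cone}(P\cup B)$ meets it. Start from $\mathcal B_0$. As long as one of these cells is touched by at least one, but fewer than $2^{-s}|\mathcal B_0|$, of the remaining members, delete the members that touch it.

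Each cell causes at most one round of deletions. So the remaining family $\mathcal B_1$ contains at least half of $\mathcal B_0$. For a cell $\tau$ in these levels that meets $\Gamma(\mathcal B_1)$, let $U_\tau$ be the union of the members of $\mathcal B_1$ that touch $\tau$. By (4), $|U_\tau|\ge|U|/2$.

*Step 3.* For each $B\in\mathcal B_1$, the set
$$W_B=K\cup\{a(P,B)\}\cup\Gamma(\mathcal B_1)$$
reaches $\nu$. Hence some node $\nu'$, lying $t$ levels below $\nu$, is reached by $W_B$ for at least a fraction $2^{-t}$ of these $B$. Let $\mathcal B_2$ consist of those $B$. Call a cell *active* if it meets $\Gamma(\mathcal B_1)$ and belongs to one of the $t$ tests passed on the way from $\nu$ to $\nu'$. There are at most $t3^k$ active cells.

*Step 4.* We add elements of $U$ to $R$ until $R$ meets $U_\tau$ for every active $\tau$. Start from $\mathcal B_2$. At any moment, fewer than $2b\le|U|/4$ elements lie in more than half of the remaining members. Each $U_\tau$ contains at least $|U|/4$ other elements. By averaging, one of these other elements lies in at least a quarter of the sets $U_\tau$ not yet met. Add it to $R$, and delete the members that contain it.

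Since $(3/4)^ht3^k<1$, this ends after at most $h$ choices. The remaining family $\mathcal B_3$ contains at least a fraction $2^{-h}$ of $\mathcal B_2$, and its members avoid $R$.

For each active $\tau$, some $B'\in\mathcal B_1$ touches $\tau$ and meets $R$. Add to $K$ a rule from $\tau\cap\operatorname{Cone}(P\cup B')$. Call the enlarged set $K'$. The false premises of each added rule include an element of $R$, so (I1) is preserved.

*Step 5.* Let $B\in\mathcal B_3$, and let
$$K'\cup\{a(P,B)\}\subseteq W\subseteq K'\cup\{a(P,B)\}\cup\Gamma(\mathcal B_3).$$
Then $K\cup\{a(P,B)\}\subseteq W\subseteq W_B$, so $W$ reaches $\nu$. Consider a cell of one of the $t$ tests between $\nu$ and $\nu'$. If $W_B$ meets it, then either it meets $K\cup\{a(P,B)\}$, or it is active and so meets $K'$. In both cases $W$ meets it. Thus $W$ and $W_B$ meet the same cells of these tests, and by Lemma 2, $W$ reaches $\nu'$.

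This is (I3) for $\nu'$, $K'$ and $\mathcal B_3$. Step 1 does not lower $\Psi$, and Steps 2–4 lower it by at most $1+t+h$. The claim is proved.

*A stage.* Suppose that (I1) and (I2) hold and that $v=n-|P|-|R|\ge n/\ell$. Let $\mathcal B$ consist of all $b$-element subsets of $[n]\setminus(P\cup R)$. Then (I3) follows from (I2). Since $\binom vb\ge(v/b)^b$,
$$\Psi(\mathcal B)\ge(b-s)\log\frac vb\ \ge\ \Psi_0:=(b-s)(\lambda-4\log\ell).$$
We can therefore apply the claim
$$q=\left\lfloor\frac{\Psi_0-5b}{t+h+1}\right\rfloor$$
times. We have $s/b\le2/\ell$, $t=b/\ell$ and $(h+1)/t=O(\ell^{-2}\log\ell)$. Hence $q\le\ell^2$, and
$$qt=b\big(\lambda-O(\log\lambda)\big),\qquad qh=O\!\left(b\,\frac{\log\lambda}{\lambda}\right). \tag{5}$$

To end the stage, choose any remaining $B\in\mathcal B$, add $a(P,B)$ to $K$, and replace $P$ by $P\cup B$. Condition (I1) is preserved. Condition (I2) follows from (I3), because $\operatorname{Cone}(P\cup B)\subseteq\Gamma(\mathcal B)$. The new $P$ is still a proper subset of $[n]$, since $v>b$.

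*Conclusion.* Each stage descends $qt$ levels and reduces $v$ by at most $b+qh$. We continue until $v<n/\ell$. By (5), the final node has depth at least
$$\frac{n-n/\ell}{b+qh}\,qt\ \ge\ n\big(\lambda-O(\log\lambda)\big).$$
By (I2), it is reached by both $K$ and $K\cup\{a(P,[n]\setminus P)\}$. By (I1), the first has the proper closed set $P$, while the only closed set of the second is $[n]$. By (3) their verdicts differ, so the procedure has not yet stopped. ∎

We can now combine the bounds.

**Theorem 5.** *With absolute implied constants,*
$$D(n,k)=n\log\frac nk+O\!\left(n\log\log\frac nk\right)\qquad(1\le k\le n/4),$$
*and*
$$D(n,k)=\Theta\!\left(n\log\frac nk\right)\qquad(1\le k<n).$$
*The lower bounds hold for every logically independent family.*

*Proof.* The first formula follows from Corollary 1 and Theorem 4. For the second, note that
$$n-k\ \le\ n\log\frac nk\ \le\ \frac{2n}{k}(n-k). \tag{6}$$
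The upper bound follows from Corollary 1 and the first inequality in (6).

The lower bound follows from Theorem 4 when $n/k$ exceeds a suitable constant. For smaller $n/k$, observe that a procedure of depth $d$ contains at most $2^d-1$ tests, and these characterize $\mathcal F$. Theorem 2 gives $2^d-1\ge2^{n-k}$, so $d>n-k$. The second inequality in (6) completes the proof. ∎

**Remark 1.** For $k=1$, a test asks whether one conditional event p-entails the conclusion. So, in the worst case, $(1+o(1))\,n\log_2n$ such one-premise questions are necessary and sufficient to decide an inference with $n$ premises. For $k=n^{\alpha+o(1)}$ with $0\le\alpha<1$, the number of tests is $(1-\alpha+o(1))\,n\log_2n$.

## 6 Concluding remarks

For logically independent premises, the two characterizations of Gilio, Pfeifer and Sanfilippo are the endpoints of an exact trade-off. No other choice of conditional events improves on the $2^n-1$ quasi conjunctions. No compound of fewer than $n$ conditional events can replace the conjunction. Between these cases, conjunctions of quasi conjunctions are optimal among all Boolean compounds. Examining the conditions sequentially reduces their worst-case number to $\Theta(n\log(n/k))$ for $k<n$.

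All the lower bounds allow disjunctions and auxiliary events in the antecedents. Theorem 3 and Proposition 1(a) use neither, but Proposition 1(b) uses both. We do not know whether conjunctions over the algebra of the premises suffice to attain Theorem 5 for every $k$. The exact order of its second term also remains open.
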